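# Sharp Asymptotics of the Mean–Variance Frontier in Gaussian Distributional LQR

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the discounted linear quadratic regulator (LQR) with nondegenerate Gaussian noise, the variance of the return has a positive floor over affine policies. We determine how this floor disappears when all causal policies are allowed. Fix a stabilizable plant with positive definite weights. As $b\to\infty$, the least variance compatible with a mean of at most $b$ is within constant factors of a noncentral chi-square tail at $b/\lambda$. Here $\lambda$ is the squared optimal $H_\infty$ gain from the normalized noise to the discounted output. If the state matrix is invertible, we also find the exact leading constant. The same results hold for the least exceedance probability and for every upper partial moment. Consequently, the optimal mean–variance objective grows like $2\lambda\log\alpha$ in the risk aversion coefficient $\alpha$, whereas it grows linearly over affine policies. The leading constant is that of a risk-sensitive controller which is told one linear functional of the future noise.

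## 1 Introduction

The classical LQR minimizes the mean of a cumulative quadratic cost, called the return. Distributional LQR studies the whole law of this return (Wang et al. 2023). Teng, Wang and Gao (2026) recently computed its variance under a static gain, and used the formula to optimize the mean plus $\alpha$ times the variance. In their experiments, the variance levels off as $\alpha$ grows. This plateau could be a property of the plant or only of the policy class, which leads to the following question:

> *How small can the variance of the return be made by an arbitrary causal policy, and what does each further reduction cost in the mean?*

Over all causal policies, the problem is no longer linear-quadratic. We show that its risk-averse end can nevertheless be solved explicitly.

### 1.1 Contributions

All results concern Gaussian noise, with the plant, the discount factor and the initial state fixed.

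1. We determine the least variance at a large mean $b$ up to constant factors. We do the same for the least probability of exceeding $b$ and for all upper partial moments (Theorem 1).
2. For an invertible state matrix, we obtain the exact leading constant (Theorem 2). This is the main result.
3. We deduce that the optimal mean–variance objective is asymptotic to $2\lambda\log\alpha$. For an invertible state matrix and a class of initial states containing the origin, we determine it up to $o(1)$ (Corollary 1).
4. For an invertible state matrix and zero initial state, we compute the best tail constant of a fixed linear policy. It is strictly suboptimal for every scalar plant with $A>0$ and $B\ne0$ (Proposition 3).

### 1.2 Related work

Control of the cost variance goes back to Sain (1965). Vladimirov and Petersen (2012) treat a stationary mean–variance criterion over linear controllers. The closest work, Teng, Wang and Gao (2026), optimizes over static gains. Other risk-aware formulations use predictive variance (Wei et al. 2026), or bounds and approximations of the value function (Chapman and Lessard 2022; Sopasakis and Vlahakis 2026).

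It is known that mean–variance policies benefit from tracking the accumulated cost (Mannor and Tsitsiklis 2011) and from discarding favourable outcomes (Maccheroni et al. 2009; Cui et al. 2012). Proposition 1 adapts the second idea to LQR.

The link between linear exponential quadratic Gaussian (LEQG) control and $H_\infty$ control is classical (Jacobson 1973; Glover and Doyle 1988). So is the comparison with a noncausal controller (Hassibi, Sayed and Kailath 1999). Lemma 1 combines Whittle's (1990) certainty equivalence rule with a case of Arveson's (1975) distance formula. Didinsky and Başar (1992) showed that a known bound on the disturbance energy leads to nonlinear minimax controllers, a deterministic relative of the effect found here.

For a fixed linear policy, the tail of the return follows from Zolotarev's (1961) analysis of Gaussian quadratic forms, and Lemma 3 is a variant of that analysis. Optimized tail probabilities have been studied on the logarithmic scale, in small-noise and long-horizon limits (Dupuis and Kushner 1989; Pham 2003; Hata, Nagai and Sheu 2010). We know of no earlier result giving the prefactor of the optimal LQR tail over nonlinear policies.

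Section 2 states the problem. Section 3 derives the frontier, and Section 4 applies it to mean–variance control. Section 5 gives an example and Section 6 concludes.

## 2 Preliminary and problem statement

**Notation.** We write $|\cdot|$ for the Euclidean or $\ell^2$ norm and $\|\cdot\|$ for the operator norm. For a sequence $\zeta=(\zeta_0,\zeta_1,\dots)$, the symbols $\zeta_{<t}$ and $\zeta_{\ge t}$ denote its parts before and from time $t$. The right shift is $S$. Hilbert–Schmidt operators and $\ell^2$ functionals act on Gaussian sequences as almost surely convergent series. For a positive trace-class $X$, we read $\langle\zeta,X\zeta\rangle$ as $|X^{1/2}\zeta|^2$. The relation $f\asymp g$ means that $f/g$ eventually lies between two positive constants, and $f\sim g$ means $f/g\to1$.

### 2.1 Discounted LQR

Consider
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=x\in\mathbb R^n,\quad u_t\in\mathbb R^m,$$
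with return
$$G^\pi=\sum_{t\ge0}\gamma^tc(x_t,u_t),\qquad c(x,u)=x^\top Qx+u^\top Ru.$$
A causal policy $\pi$ chooses $u_t$ as a universally measurable function of $w_{<t}$. It is affine or linear if these functions are. The following assumption holds throughout.

**Assumption 1.** The $w_t$ are i.i.d. $\mathcal N(0,\Sigma)$. Moreover $Q,R,\Sigma\succ0$, $\gamma\in(0,1)$, $m\ge1$, and $(\sqrt\gamma A,B)$ is stabilizable.

Let $P$ be the positive definite solution of the discounted Riccati equation. Put $H=R+\gamma B^\top PB$, $K=-\gamma H^{-1}B^\top PA$ and $A_K=A+BK$.

### 2.2 Clairvoyant return

Define $\zeta_0=\Sigma^{-1/2}x_1$ and, for $t\ge1$,
$$\zeta_t=\Sigma^{-1/2}w_t,\qquad v_t=\gamma^{t/2}H^{1/2}(u_t-Kx_t).$$
A policy amounts to a choice of $u_0$ and of functions $v_t(\zeta_{<t})$. The sequence $\zeta$ is Gaussian with identity covariance and mean
$$d(u_0)=\bigl(\Sigma^{-1/2}(Ax+Bu_0),0,0,\dots\bigr).$$

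The discounted output $(\gamma^{t/2}Q^{1/2}x_t,\gamma^{t/2}R^{1/2}u_t)_{t\ge1}$ has the form $F\zeta+Uv$, where $F$ is Hilbert–Schmidt and $S^*F^*FS=\gamma F^*F$. Summing the identity
$$c(x,u)+\gamma(Ax+Bu)^\top P(Ax+Bu)=x^\top Px+(u-Kx)^\top H(u-Kx)$$
along a trajectory shows that $|Uv|=|v|$, finite or not. It also shows that the block rows of $N=-U^*F$ are $N_t=\gamma^{t/2}N_0S^{*t}$, $t\ge1$, where
$$N_0\zeta=-H^{-1/2}B^\top\sum_{s\ge0}\gamma^{s+1}(A_K^\top)^sP\Sigma^{1/2}\zeta_s .$$

The operator $M=F^*F-N^*N$ is positive and trace class. Almost surely,
$$G^\pi=c(x,u_0)+q_\infty(\zeta,v),\qquad q_T(\zeta,v):=\langle\zeta,M\zeta\rangle+\sum_{t=1}^T|v_t-N_t\zeta|^2. \tag{1}$$
Thus $q_0$ is the cost from time 1 onward of a controller that learns all future noise at time 1. Since $M+\sum_{j=1}^tN_j^*N_j=F^*F-\sum_{j>t}N_j^*N_j$, we have
$$S^{*t}\Bigl(M+\sum_{j=1}^tN_j^*N_j\Bigr)S^t=\gamma^tM. \tag{2}$$

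Put
$$\lambda=\|M\|>0,\qquad \mathcal E=\ker(\lambda I-M),\qquad r=\dim\mathcal E.$$
Let $\mathbb S$ be the unit sphere of $\mathcal E$, with uniform probability measure $d\omega$. By (2), $e_0=0$ implies $\langle e,Me\rangle\le\gamma\lambda|e|^2$. Hence $e\mapsto e_0$ is injective on $\mathcal E$, and $1\le r\le n$.

Let $\mu(u)$ be the orthogonal projection of $d(u)$ onto $\mathcal E$, and let $\mu_*$ be the value of least norm of this affine map. We have $\mu_*=0$ if $x=0$. We also have $\mu_*=0$ for every $x$ if $r=1$ and $B^\top\Sigma^{-1/2}\omega_0\neq0$ for $\omega\in\mathbb S$. For a standard Gaussian $g$ on $\mathcal E$, write
$$\chi_\mu(s)=\mathbb P(|g+\mu|^2>s).$$
This tail increases with $|\mu|$.

### 2.3 Problem statement

Fix $p\ge0$ and let $\varphi(s)=s^p$ for $s>0$ and $\varphi(s)=0$ otherwise. We study
$$\mathcal V(b)=\inf\{\operatorname{Var}[G^\pi]:\mathbb E[G^\pi]\le b\},\qquad \mathcal R_p(b)=\inf_\pi\mathbb E\,\varphi(G^\pi-b)$$
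as $b\to\infty$. Both infima are over all causal policies, which may depend on $b$. In particular, $\mathcal R_0(b)$ is the least probability that the return exceeds $b$.

## 3 Variance of the return under causal policies

### 3.1 Reduction to the upper tail

**Proposition 1.**

(i) *Every affine policy with finite mean has $\operatorname{Var}[G^\pi]\ge2\operatorname{tr}M^2\ge2\lambda^2$.*

(ii) *If $G^\pi\in L^2$ and $a\ge0$, then $\max(G^\pi,a)$ is an $L^2$ limit of returns of causal policies that use the gain $K$ after finitely many steps.*

(iii) *We have $\mathcal V(b)\ge\mathcal R_2(b)$. If $a\ge0$ and $a+\mathcal R_2(a)^{1/2}<b$, then $\mathcal V(b)\le\mathcal R_2(a)$.*

*Proof.* (i) By (1), the return is a quadratic polynomial in a standard Gaussian sequence, with quadratic part $X\succeq M$. Its variance is at least $2\operatorname{tr}X^2\ge2\operatorname{tr}M^2$.

(ii) Follow $\pi$ before time $T$ and put $\delta_T=\bigl(a-\sum_{t<T}\gamma^tc(x_t,u_t)\bigr)_+$. Choose $v_T$ in a fixed direction with $|v_T|^2=\delta_T$, and set $v_t=0$ afterwards. The resulting return is
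$$c(x,u_0)+|F\zeta+Uv_{<T}|^2+\delta_T-2v_T^\top N_T\zeta .$$
The sum of the first two terms tends to $G^\pi$ in $L^2$, by dominated convergence and the bound $|v_{<T}|\le|F\zeta|+\sqrt{G^\pi}$. The third term is bounded and tends to $(a-G^\pi)_+$. The last tends to zero in $L^2$.

(iii) If $\mathbb E G^\pi\le b$, then $\operatorname{Var}[G^\pi]\ge\mathbb E(G^\pi-b)_+^2$. For the upper bound, apply (ii) to a near-minimizer for $\mathcal R_2(a)$. ∎

We call the operation in (ii) a *top-up*. It spends control effort only to remove the lower tail, which the variance penalizes. The quantities $\mathcal R_p$ do not reward such spending, and the main work is to evaluate them.

### 3.2 Order of decay

**Lemma 1.** *There is a linear rule $v_t=L_t\zeta$, depending only on $\zeta_{<t}$, such that $D=L-N$ is Hilbert–Schmidt and*
$$M+D^*D\preceq\lambda I,\qquad\ker(\lambda I-M-D^*D)=\mathcal E .$$

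*Proof.* See Appendix A. ∎

By (1) and Lemma 1, $\lambda$ is the least squared $\ell^2$ gain from $\zeta$ to the discounted output that a causal, possibly time-varying, controller can achieve.

**Theorem 1.** *Under Assumption 1, for every $p\ge0$ and as $b\to\infty$,*
$$\mathcal V(b)\asymp\mathcal R_p(b)\asymp\chi_{\mu_*}(b/\lambda)\asymp
\begin{cases}b^{r/2-1}e^{-b/(2\lambda)},&\mu_*=0,\\[2pt] b^{(r-3)/4}e^{-b/(2\lambda)+|\mu_*|\sqrt{b/\lambda}},&\mu_*\ne0.\end{cases}$$

*Proof.* See Appendix B. ∎

### 3.3 Exact constant

**Lemma 2.** *If $A$ is invertible, then $\omega_{\ge t}\ne0$ for all $\omega\in\mathbb S$ and all $t$.*

*Proof.* Take the trajectory with $\zeta=\omega$ and $v=N\omega$. It minimizes the nonnegative quantity $\sum_{t\ge1}\gamma^tc(x_t,u_t)-\langle\zeta,M\zeta\rangle$. Vary a single $x_t$ or $u_t$, letting $\zeta$ absorb the change in the dynamics. With $\psi_t=\lambda\Sigma^{-1/2}\omega_t$, stationarity gives
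$$\gamma^tQx_t=\psi_{t-1}-A^\top\psi_t,\qquad\gamma^tRu_t=-B^\top\psi_t\qquad(t\ge1).$$
If $\omega_s$ were the last nonzero block, we would have $x_{s+1}\ne0$, $u_{s+1}=0$ and $x_{s+2}=0$. The dynamics would then give $Ax_{s+1}=0$. ∎

For $t\ge1$, put $J_t=(\gamma^{-t}\lambda I-M)^{-1}$ and $\omega^{(t)}=S^{*t}\omega$. For invertible $A$, define
$$\beta_t(\omega)=\det\left(I_m+N_0J_tN_0^*-\frac{(N_0J_t\omega^{(t)})(N_0J_t\omega^{(t)})^\top}{\langle\omega^{(t)},J_t\omega^{(t)}\rangle}\right)^{1/2},\qquad\beta(\omega)=\prod_{t\ge1}\beta_t(\omega). \tag{3}$$
By Cauchy–Schwarz, $1\le\beta_t\le1+O(\gamma^t)$ uniformly on $\mathbb S$. Thus $\beta$ is finite, continuous and even.

The next proposition identifies $\beta$ as the loss of a causal controller relative to the clairvoyant one. Let
$$\Psi(z,b)=\inf_v\mathbb E[\varphi(q_\infty-b)\mid\zeta_0=z],\qquad\Psi^{\rm cl}(z,b)=\mathbb E[\varphi(q_0-b)\mid\zeta_0=z].$$

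**Proposition 2.** *Let $A$ be invertible and let $z=\sqrt{b/\lambda}\,\omega_0+\eta_0$. As $b\to\infty$,*
$$\Psi(z,b)/\Psi^{\rm cl}(z,b)\to\beta(\omega),$$
*uniformly for $\omega\in\mathbb S$ and bounded $\eta_0$.*

*Proof.* See Appendix C. ∎

Put $\bar\beta=\int_{\mathbb S}\beta\,d\omega$ if $\mu_*=0$, and $\bar\beta=\beta(\mu_*/|\mu_*|)$ otherwise. Let $\lambda_j$ be the eigenvalues of $M$, and let $d^\perp=d(u)-\mu(u)$. With the inverse taken on $\mathcal E^\perp$, define
$$\Delta=\prod_{\lambda_j<\lambda}(1-\lambda_j/\lambda)^{-1/2},\qquad h(u)=c(x,u)+\langle d^\perp,M(I-M/\lambda)^{-1}d^\perp\rangle .$$
Finally, let $h_*=\min\{h(u):\mu(u)=\mu_*\}$ and
$$C_*=\bar\beta\,\Delta\,e^{h_*/(2\lambda)}.$$

**Theorem 2.** *Suppose that Assumption 1 holds and $A$ is invertible. For every initial state and every $p\ge0$, as $b\to\infty$,*
$$\mathcal R_p(b)\sim\Gamma(p+1)(2\lambda)^p\,C_*\,\chi_{\mu_*}(b/\lambda),\qquad\mathcal V(b)\sim8\lambda^2C_*\,\chi_{\mu_*}(b/\lambda).$$

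*Proof.* See Appendix D. ∎

In particular, each increase of $2\lambda$ in the mean asymptotically divides the variance by $e$.

**Remark 1.** The rank-one term in (3) has the following interpretation. A return near $b$ is caused by a disturbance $\zeta\approx\sqrt{b/\lambda}\,\omega$, and the first step approximately reveals $\omega$. Only paths whose return is within $O(1)$ of $b$ matter. On those paths,
$$\langle\omega,\zeta\rangle=\sqrt{b/\lambda}+O(b^{-1/2}).$$
The controller can therefore act as if it knew $\langle\omega,\zeta\rangle$, although this number depends on future noise. The rank-one term is the resulting reduction in covariance.

## 4 Mean–variance optimal control

### 4.1 Optimal value

Let $J^*(\alpha)=\inf_\pi\{\mathbb E[G^\pi]+\alpha\operatorname{Var}[G^\pi]\}$. By Proposition 1, the same infimum over affine policies is at least $2\lambda^2\alpha$.

**Corollary 1.** *Under Assumption 1, $J^*(\alpha)\sim2\lambda\log\alpha$ as $\alpha\to\infty$. If also $A$ is invertible and $\mu_*=0$, then*
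$$J^*(\alpha)=2\lambda\left[\log\alpha+\Bigl(\frac r2-1\Bigr)\log\log\alpha+1+\log\frac{4\lambda C_*}{\Gamma(r/2)}\right]+o(1).$$

*Proof.* We have $J^*(\alpha)=\inf_b\{b+\alpha\mathcal V(b)\}$, where $\mathcal V$ is positive and nonincreasing. Theorem 1 gives $\log\mathcal V(b)\sim-b/(2\lambda)$, and the first claim follows.

For the second, put $s=b/(2\lambda)$ and $\alpha'=4\lambda C_*\alpha/\Gamma(r/2)$. By Theorem 2 and $\chi_0(2s)\sim s^{r/2-1}e^{-s}/\Gamma(r/2)$, the objective is
$$2\lambda\bigl[s+(1+o(1))\,\alpha's^{r/2-1}e^{-s}\bigr].$$
Near-minimizers have $s\sim\log\alpha$. Substitute $s=\log\alpha'+(r/2-1)\log\log\alpha+y$ and use $\min_y(y+e^{-y})=1$. ∎

### 4.2 Comparison with LEQG

One may ask whether a linear policy followed by a top-up is already asymptotically optimal. At mean at most $b$, the topped-up return has variance at least $\mathbb E(G^\pi-b)_+^2$, so it suffices to examine the tail of the linear policy. Define
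$$\beta^{\rm lin}=\prod_{t\ge1}\det(I_m+N_0J_tN_0^*)^{1/2}.$$

**Proposition 3.** *Let $x=0$ and let $A$ be invertible. Every linear policy $\pi$ that has finite mean and does not depend on $b$ satisfies*
$$\liminf_{b\to\infty}\frac{\mathbb E\varphi(G^\pi-b)}{\mathcal R_p(b)}\ge\frac{\beta^{\rm lin}}{\bar\beta}.$$
*The rule of Lemma 1 attains this bound. If $n=m=1$, $A>0$ and $B\ne0$, then $\beta^{\rm lin}>\bar\beta$.*

*Proof.* See Appendix E. ∎

The proof also shows that the rule of Lemma 1 minimizes $\mathbb E[e^{G^\pi/(2\lambda)}\mid x_1]$. It is the time-varying LEQG policy at the critical risk parameter. LEQG therefore has the right order of decay, but in general not the right constant.

## 5 Case study: vehicle steering

Teng, Wang and Gao (2026) consider
$$A=\begin{bmatrix}1&0.2\\0&1\end{bmatrix},\quad B=\begin{bmatrix}0.06\\0.2\end{bmatrix},\quad\Sigma=\begin{bmatrix}0.05&0.01\\0.01&0.05\end{bmatrix},$$
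with $Q=10I$, $R=1$, $\gamma=0.8$ and $x=(1,2)^\top$. Their data give mean $143.11$ and variance $633.4$ for the return $G$ under $K$. Their variance formula at $x=0$ gives $2\operatorname{tr}\bigl((F^*F)^2\bigr)\approx44.2$. Hence $\lambda\le\|F\|^2\le4.75$.

For $\theta=1/20$, the standard bound for Gaussian quadratic polynomials yields
$$\log\mathbb Ee^{\theta(G-\mathbb EG)}\le\frac{\theta^2\operatorname{Var}[G]}{2(1-2\theta\|F\|^2)}\le1.51 .$$
Combining this with $s_+^p\le(p/(e\theta))^pe^{\theta s}$ gives the following upper bounds for the gain $K$ with a top-up to level $a$. No simulation is involved.

| $\alpha$ | $a$ | Mean | Variance | Objective | Objective reported for the optimized static gain |
|---|---|---|---|---|---|
| 1 | 220 | 220.8 | 21.0 | 242 | 393.7 |
| 5 | 250 | 250.2 | 4.7 | 274 | 1008.1 |
| 50 | 300 | 300.1 | 0.39 | 320 | 7759.2 |

The difference between logarithmic and linear growth is already visible at moderate $\alpha$.

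## 6 Conclusion

The variance floor in Gaussian discounted LQR comes from the restriction to affine policies. Over all causal policies, the variance decays exponentially in the allowed mean, at a rate set by the optimal $H_\infty$ gain. We determined the order of this decay under Assumption 1, and its exact constant when $A$ is invertible.

Invertibility is used only through Lemma 2. We have not determined the constant when some $\omega\in\mathbb S$ has finite support, nor the rate of convergence in Theorem 2.

## Appendix A: Proof of Lemma 1

In all appendices we divide $Q$ and $R$ by $\lambda$, so that **$\lambda=1$**. This leaves $\beta$ unchanged. We write $c_p=2^p\Gamma(p+1)$, so that
$$\int_{\mathbb R}e^{-y/2}\varphi(y+q)\,dy=2c_pe^{q/2}. \tag{4}$$

Fix $\zeta\in\ell^2$. Let $\mathcal A_t=\{\zeta'\in\ell^2:\zeta'_{<t}=\zeta_{<t}\}$, and let $g_t(\zeta')=q_t(\zeta',v)-|\zeta'|^2$ with $v$ held fixed. By (2), for $t\ge1$ the quadratic parts of both $g_{t-1}$ and $g_t$ on $\mathcal A_t$ are at most $-(1-\gamma)I$.

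Recursively, let $\zeta^t$ maximize $g_{t-1}$ on $\mathcal A_t$, and set $v_t=N_t\zeta^t$. This is linear in $\zeta_{<t}$. Since $g_t-g_{t-1}$ vanishes to second order at $\zeta^t$, this point also maximizes $g_t$ on $\mathcal A_t$. With $\Phi_t=g_t(\zeta^t)=g_{t-1}(\zeta^t)$, we obtain
$$\Phi_1\le0,\qquad\Phi_{t+1}\le\Phi_t-(1-\gamma)|\zeta^{t+1}-\zeta^t|^2,\qquad g_t(\zeta)\le\Phi_t-(1-\gamma)|\zeta-\zeta^t|^2 .$$

As $g_t(\zeta)\ge-|\zeta|^2$, it follows that $|\zeta-\zeta^t|^2\le|\zeta|^2/(1-\gamma)$. The rows $D_t\zeta=N_t(\zeta^t-\zeta)$ therefore have norm $O(\gamma^{t/2})$ and rank at most $m$. So $D$ is Hilbert–Schmidt.

Letting $t\to\infty$ gives $\langle\zeta,(M+D^*D)\zeta\rangle\le|\zeta|^2$. Equality forces $\Phi_t=0$ and $\zeta^t=\zeta^1$ for all $t$. Then $\zeta=\zeta^1$ and $g_0(\zeta)=0$, so $\zeta\in\mathcal E$. Conversely, equality holds on $\mathcal E$ because $M+D^*D\succeq M$. ∎

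## Appendix B: Proof of Theorem 1

Fix $u_0=u$ and write $\mu=\mu(u)$. Let $\tau$ be the projection of $\zeta$ onto $\mathcal E$. It has law $\mathcal N(\mu,I)$ and is independent of $\zeta^\perp=\zeta-\tau$. For a continuous function $k$ on $\mathbb S$, put
$$\bar k_\mu(b)=\frac{\int k(\omega)e^{\sqrt b\langle\mu,\omega\rangle}d\omega}{\int e^{\sqrt b\langle\mu,\omega\rangle}d\omega}.$$

**Lemma 3.** *Let $0\preceq X\preceq I$ be trace class with $\ker(I-X)=\mathcal E$. Put $Z=c(x,u)+\langle\zeta^\perp,X\zeta^\perp\rangle$ and $G_X=|\tau|^2+Z$. The following hold as $b\to\infty$, uniformly for bounded $u$.*

(a) $\mathbb E[k(\tau/|\tau|)\varphi(G_X-b)]=\bigl(c_p\,\bar k_\mu(b)\,\mathbb Ee^{Z/2}+o(1)\bigr)\chi_\mu(b)$.

(b) *For each $\delta>0$ there is $\ell$ such that the event $\mathcal G=\{||\tau|^2-b|\le\ell,\ |\zeta_0^\perp|\le\ell\}$ satisfies $\mathbb E[\varphi(G_X-b);\mathcal G^c]\le\delta\chi_\mu(b)$ for large $b$.*

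*Proof.* The density of $|\tau|^2$ is
$$f_\mu(s)=f_0(s)e^{-|\mu|^2/2}\int e^{\sqrt s\langle\mu,\omega\rangle}d\omega, \tag{5}$$
where $f_0$ is the chi-square density with $r$ degrees of freedom. Hence $(\log f_\mu)'(s)=-\frac12+O(s^{-1/2})$, uniformly for bounded $\mu$. For each small $\epsilon>0$, it follows that
$$\frac{f_\mu(b+y)}{\chi_\mu(b)}\to\frac12e^{-y/2},\qquad\frac{\chi_\mu(b+y)}{\chi_\mu(b)}\to e^{-y/2},\qquad\frac{\chi_\mu(b+y)}{\chi_\mu(b)}\le C_\epsilon e^{-y/2+\epsilon|y|}. \tag{6}$$
The limits are locally uniform in $y$, and the bound holds for all $y$ when $b$ is large. Therefore
$$\mathbb E[\varphi(G_X-b)\mid\zeta^\perp]\le\sum_{j\ge0}(j+1)^p\chi_\mu(b-Z+j)\le Ce^{(1/2+\epsilon)Z}\chi_\mu(b).$$

Since $X$ is compact, its norm on $\mathcal E^\perp$ is less than 1. So $\mathbb Ee^{(1/2+2\epsilon)Z}$ is bounded for small $\epsilon$, and large values of $Z$ or $|\zeta_0^\perp|$ contribute an arbitrarily small multiple of $\chi_\mu(b)$. For bounded $Z$, the tail of the same sum controls large values of $|\tau|^2-b$, and $\varphi$ vanishes when $|\tau|^2-b\le-Z$. This proves (b).

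Given $\zeta^\perp$, the expectation in (a) equals
$$\int\varphi(y+Z)\,\bar k_\mu(b+y)f_\mu(b+y)\,dy.$$
By the preceding estimates we may restrict to bounded $y$ and $Z$. There $\bar k_\mu(b+y)-\bar k_\mu(b)\to0$, so (4) and (6) give (a). ∎

**Proof of Theorem 1.** By (1), $G^\pi\ge c(x,u_0)+|\tau|^2$. Every policy thus satisfies
$$\mathbb E\varphi(G^\pi-b)\ge\chi_{\mu(u_0)}\bigl(b+1-c(x,u_0)\bigr)\ge\chi_{\mu_*}(b+1). \tag{7}$$
For the upper bound, choose $u_0$ with $\mu(u_0)=\mu_*$, use the rule of Lemma 1, and apply Lemma 3 with $X=M+D^*D$. Together with (6), this gives $\mathcal R_p\asymp\chi_{\mu_*}$.

Proposition 1(iii) with $a=b-1$ gives $\mathcal V\asymp\mathcal R_2$. The explicit orders follow from $\chi_\mu\sim2f_\mu$ and Laplace's method in (5). ∎

## Appendix C: Proof of Proposition 2

### C.1 Change of variables

Write $\zeta=\sqrt b\,\omega+\eta$, and subtract $\sqrt b\,N_t\omega$ from $v_t$. This is a bijection on causal policies. Put $Y=\langle\omega,\eta\rangle$ and $\varepsilon=1/(2\sqrt b)$. Since $M\omega=\omega$, the quantity $q_T-b$ becomes $Y/\varepsilon+q_T(\eta,v)$.

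By the Cameron–Martin formula, we may take $\eta_1,\eta_2,\dots$ to be standard Gaussian after inserting the weight $e^{-Y/(2\varepsilon)}$ and a constant that does not depend on the policy. Thus
$$\frac{\Psi}{\Psi^{\rm cl}}=\frac{\inf_vI_\varepsilon(q_\infty)}{I_\varepsilon(q_0)},\qquad I_\varepsilon(q)=\varepsilon^{-1}\mathbb E\bigl[e^{-Y/(2\varepsilon)}\varphi(Y/\varepsilon+q)\bigr].$$

Let $\bar q_T=q_T+\sum_{t>T}|N_t\eta|^2$, which is the cost when $v_t=0$ for $t>T$. Since $\varphi$ is nondecreasing,
$$\inf_vI_\varepsilon(q_T)\le\inf_vI_\varepsilon(q_\infty)\le\inf_vI_\varepsilon(\bar q_T). \tag{8}$$

Fix $T\ge1$. Given $\eta_{<T}$, the variable $Y$ is Gaussian with variance $|\omega_{\ge T}|^2$, which is positive by Lemma 2. Let $f$ be this conditional density. Conditioning further on $Y=s$ amounts to replacing $\eta$ by
$$\eta^s=\eta+(s-Y)\,\omega_{\ge T}/|\omega_{\ge T}|^2 .$$
This replacement does not change $v_1,\dots,v_T$. Hence, for $q\in\{q_0,q_T,\bar q_T\}$,
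$$I_\varepsilon(q)=\mathbb E\int e^{-y/2}\varphi\bigl(y+q(\eta^{\varepsilon y},v)\bigr)f(\varepsilon y)\,dy. \tag{9}$$
Formula (9) also defines $I_0$. Write $\mathbb E^0=\mathbb E[\,\cdot\mid Y=0]$. By (4), $I_0(q)$ equals $\mathbb E^0e^{q/2}$ times a positive factor that depends neither on $q$ nor on the policy.

### C.2 The limiting problem

Under $\mathbb E^0$ and given $\eta_{<t}$, $t\ge1$, the remaining noise is a translate of a standard Gaussian on
$$\mathcal H_t=\{\eta':\eta'_{<t}=0,\ \langle\omega,\eta'\rangle=0\}.$$
The actions $v_1,\dots,v_t$ are fixed under this conditioning. Let $W$ be the compression of $I-M-\sum_{j=1}^tN_j^*N_j$ to $\mathcal H_t$, and let $\hat N$ be the restriction of $N_t$ to $\mathcal H_t$. By (2), $W\succeq(1-\gamma^t)I$.

Tilt the conditional law by $e^{q_{t-1}/2}$. Then $N_t\eta$ is Gaussian with covariance $\Xi=\hat N(W+\hat N^*\hat N)^{-1}\hat N^*$, and the Woodbury identity gives
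$$(I-\Xi)^{-1}=I+\hat NW^{-1}\hat N^*\succ0.$$
The tilted expectation of $e^{|v_t-N_t\eta|^2/2}$ is therefore at least $\det(I+\hat NW^{-1}\hat N^*)^{1/2}$. Equality holds when $v_t$ is the tilted mean of $N_t\eta$.

For a positive invertible operator $O$, the inverse of its compression to $a^\perp$ is
$$O^{-1}-\frac{O^{-1}aa^*O^{-1}}{\langle a,O^{-1}a\rangle}.$$
By (2), this applies with $O=I-\gamma^tM$ and $a=\omega^{(t)}$, and the lower bound above is exactly $\beta_t(\omega)$. Thus
$$\mathbb E^0[e^{q_t/2}\mid\eta_{<t}]\ge\beta_t(\omega)\,\mathbb E^0[e^{q_{t-1}/2}\mid\eta_{<t}]. \tag{10}$$
Choosing the tilted mean successively for $t=1,2,\dots$ defines an affine policy with equality at every step. Taking expectations,
$$\inf_vI_0(q_T)=\beta_1\cdots\beta_T\,I_0(q_0). \tag{11}$$

For this policy, monotone convergence gives $\mathbb E^0e^{q_\infty/2}=\beta\,\mathbb E^0e^{q_0/2}<\infty$. Here $q_\infty$ is the squared norm of a Gaussian vector in a Hilbert space. Finiteness forces its covariance to have norm less than 1, so $\mathbb E^0e^{(1+\delta)q_\infty/2}<\infty$ for some $\delta>0$.

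Now $\bar q_T\le q_\infty+\sum_{t>T}|N_t\eta|^2$, and the right side decreases to $q_\infty$. By Hölder's inequality, the exponential of half the right side is integrable for large $T$. Dominated convergence gives
$$\limsup_{T\to\infty}\inf_vI_0(\bar q_T)\le\beta(\omega)I_0(q_0). \tag{12}$$

### C.3 Passage to the limit

**Lemma 4.** *Consider the parameter $\vartheta=(\varepsilon,\omega,\eta_0)\in[0,1]\times\mathbb S\times\mathbb R^n$.*

(a) *The function $\inf_vI_\varepsilon(q_T)$ is lower semicontinuous in $\vartheta$.*

(b) *For large $T$, the function $\inf_vI_\varepsilon(\bar q_T)$ is upper semicontinuous in $\vartheta$.*

(c) *The function $I_\varepsilon(q_0)$ is finite, positive and continuous in $\vartheta$.*

*Proof.* Both infima are computed by a finite backward recursion. Its terminal function is the conditional expectation of the integral in (9) given $\eta_{<T}$, viewed as a function of $(\vartheta,\eta_{<T},v_1,\dots,v_T)$. One then minimizes over $v_T$, integrates over $\eta_{T-1}$, and continues down to $v_1$.

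(a) Compactify each action space by one point, at which $q_T=\infty$, and set $\varphi(\infty)=\lim_{s\to\infty}\varphi(s)$. The added action is never useful. The integrand in (9) is nonnegative and jointly lower semicontinuous in $(\vartheta,\eta_{<T},v)$. Integration preserves this property by Fatou's lemma, and so does minimization over a compact variable.

(b) Let
$$X_T=M+\sum_{j=1}^TD_j^*D_j+\sum_{j>T}N_j^*N_j.$$
Then $X_T\to M+D^*D$ in norm. By Lemma 1, compactness, and the injectivity of $e\mapsto e_0$ on $\mathcal E$, the compression of the limit to $\{\eta_0=0\}$ has norm less than 1. Fix $T$ so large that the compression of $X_T$ has norm $\rho<1$. Choose $\kappa>\frac12$ with $2\kappa\rho<1$. Then choose $\delta\in(0,\frac12)$ with $(1+\delta)^2(\frac12+\delta)\le\kappa$.

Fix $1\le t\le T$, and let $(\vartheta,\eta_{<t},v_1,\dots,v_t)$ range over a compact set. Continue with $v_j=L_j\eta$ for $t<j\le T$. Then
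$$\bar q_T\le C+(1+\delta)Z_t,\qquad Z_t=\langle\eta_{\ge t},X_T\eta_{\ge t}\rangle.$$
Use $\varphi(s)\le Ce^{(1/2-\delta)s}$ when $y\ge0$, and $\varphi(s)\le Ce^{(1/2+\delta)s}$ when $y<0$. This gives
$$e^{-y/2}\varphi(y+\bar q_T)\le Ce^{-\delta|y|}e^{\kappa Z_t/(1+\delta)}. \tag{13}$$

For $t\le j\le T$, we also have
$$\sup_s\mathbb E\bigl[f(s)e^{\kappa Z_t(\eta^s)}\mid\eta_{<j}\bigr]\le|\omega_{\ge j}|^{-1}\,\mathbb E\bigl[e^{\kappa Z_t}\mid\eta_{<j}\bigr]. \tag{14}$$
Indeed, the expectation on the left is the density of $Y$ at $s$ under the conditional measure weighted by $e^{\kappa Z_t}$. After normalization, that measure is Gaussian with covariance at least $I$. So $Y$ has variance at least $|\omega_{\ge j}|^2$ under it.

First take $t=j=T$. Along a convergent sequence of arguments, the integrand in (9) converges almost everywhere. For $p=0$, the jump of $\varphi$ affects at most two values of $y$ for each $\eta$. Since $f$ is bounded, (13) and (14) bound the conditional $L^{1+\delta}$ norm of the integrand by $Ce^{-\delta|y|}$. Vitali's theorem, followed by dominated convergence in $y$, shows that the terminal function is continuous.

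Taking an infimum preserves upper semicontinuity. For $t<T$, apply (13) and (14) with $j=t+1$. They show that the function to be integrated over $\eta_t$ is bounded, locally uniformly in its other arguments, by $C\,\mathbb E[e^{\kappa Z_t}\mid\eta_t]$. This bound is integrable. By the reverse Fatou lemma, each integration also preserves upper semicontinuity. Measurable near-minimizers can be chosen from a countable dense set of actions.

(c) Apply the argument for the terminal function with $T=1$ and with $M$ in place of $X_T$. Here $\rho\le\gamma$ by (2). Positivity is clear from (9). ∎

**Proof of Proposition 2.** Let the parameter converge to $(0,\omega,\eta_0)$. By (8), (11) and Lemma 4, for every large $T$ all limit points of $\Psi/\Psi^{\rm cl}$ lie between
$$\beta_1(\omega)\cdots\beta_T(\omega)\qquad\text{and}\qquad\inf_vI_0(\bar q_T)/I_0(q_0).$$
Let $T\to\infty$ and use (12). The ratio converges to $\beta(\omega)$. Uniformity follows from compactness and the continuity of $\beta$. ∎

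## Appendix D: Proof of Theorem 2

Let $\mathcal R_p(b,u)$ be the infimum with $u_0=u$ fixed. Then
$$\mathcal R_p(b,u)=\mathbb E\,\Psi\bigl(\zeta_0,b-c(x,u)\bigr).$$
To justify this, adjoin the time and the accumulated cost to the state. The increments of $\varphi$ are then nonnegative Borel stage costs. Such a problem has a universally measurable value function and universally measurable $\epsilon$-optimal policies (Bertsekas and Shreve 1978, Chapter 9).

**Bounded first input.** Let $u$ range over a bounded set, and fix $\delta>0$. Choose $\mathcal G$ as in Lemma 3(b), for both $X=M$ and $X=M+D^*D$. On $\mathcal G$ we have $\zeta_0=\sqrt b\,(\tau/|\tau|)_0+O(1)$. So for some $\ell'$, the event $\mathcal G$ is contained in the $\zeta_0$-measurable event
$$\Omega=\Bigl\{\min_{\omega\in\mathbb S}|\zeta_0-\sqrt b\,\omega_0|\le\ell'\Bigr\}.$$

On $\Omega^c$, bound $\Psi$ by the conditional cost of the rule in Lemma 1. This gives $\mathbb E[\Psi;\Omega^c]\le\delta\chi_{\mu(u)}(b)$. On $\Omega$, write
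$$\mathbb E[\Psi;\Omega]=\mathbb E\bigl[(\Psi/\Psi^{\rm cl})\,\varphi(G_M-b);\Omega\bigr].$$
By Proposition 2, for large $b$ the ratio is at most $1+\max\beta$ on $\Omega$, and it equals $\beta(\tau/|\tau|)+o(1)$ on $\mathcal G$. The set $\Omega\setminus\mathcal G$ contributes $O(\delta)\chi_{\mu(u)}(b)$.

For $X=M$, diagonalization gives $\mathbb Ee^{Z/2}=\Delta e^{h(u)/2}$. Since $\delta$ is arbitrary, Lemma 3 with $k=\beta$ yields, uniformly for bounded $u$,
$$\mathcal R_p(b,u)=\bigl(c_p\,\Delta\,e^{h(u)/2}\,\bar\beta_{\mu(u)}(b)+o(1)\bigr)\chi_{\mu(u)}(b). \tag{15}$$

**Minimization over the first input.** Taking a minimizer in the definition of $h_*$ gives the upper bound, because $\bar\beta_{\mu_*}(b)\to\bar\beta$.

For the lower bound, take $b_k\to\infty$ and first inputs $u^k$ with $\mathcal R_p(b_k,u^k)\sim\mathcal R_p(b_k)$. By (6), (7) and Theorem 1, $c(x,u^k)$ is bounded. Pass to a subsequence with $u^k\to u$, and write $\mu_k=\mu(u^k)$.

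If $|\mu(u)|>|\mu_*|$, then (5) gives $\chi_{\mu_k}(b_k)/\chi_{\mu_*}(b_k)\to\infty$. Together with (15), this contradicts Theorem 1. Hence $\mu_k\to\mu_*$ and $h(u)\ge h_*$. There are two cases.

- If $\mu_*\ne0$, then $\bar\beta_{\mu_k}(b_k)\to\bar\beta$ and $\chi_{\mu_k}\ge\chi_{\mu_*}$.
- If $\mu_*=0$, then (5), (6) and the evenness of $\beta$ give
$$\bar\beta_{\mu_k}(b_k)\chi_{\mu_k}(b_k)\sim\chi_0(b_k)\int\beta(\omega)\cosh\bigl(\sqrt{b_k}\langle\mu_k,\omega\rangle\bigr)d\omega\ge\bar\beta\,\chi_0(b_k).$$

In both cases, (15) gives the matching lower bound for $\mathcal R_p$.

Finally, Proposition 1(iii) gives $\mathcal R_2(b)\le\mathcal V(b)\le\mathcal R_2(b-\delta)$ for each $\delta>0$ and large $b$. The ratio of the outer terms tends to $e^{\delta/2}$, so $\mathcal V\sim\mathcal R_2$. Undoing the normalization $\lambda=1$ completes the proof. ∎

## Appendix E: Proof of Proposition 3

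A linear policy has $u_0=0$ and $G^\pi=\langle\zeta,X\zeta\rangle$, with $X\succeq M$ trace class. If $\|X\|>1$ or $\dim\ker(I-X)>r$, comparison with a chi-square tail shows that the ratio tends to infinity.

Otherwise $X\preceq I$ and $\ker(I-X)=\mathcal E$. Put $\Lambda(X)=\mathbb Ee^{\langle\zeta^\perp,X\zeta^\perp\rangle/2}$. By Lemma 3 and Theorem 2, the ratio tends to $\Lambda(X)/(\bar\beta\Lambda(M))$.

Let $\Pi:\mathbb R^n\to\mathcal E$ be a linear left inverse of $e\mapsto e_0$, and let $\mathcal B=\{|\Pi\zeta_0|\le1\}$. Then $\Pi\zeta_0=\tau+\Pi\zeta_0^\perp$. The factor $e^{|\tau|^2/2}$ turns the law of $\tau$ into a multiple of Lebesgue measure. By translation invariance,
$$\mathbb E[e^{\langle\zeta,X\zeta\rangle/2};\mathcal B]=C_r\Lambda(X),$$
where $C_r>0$ depends only on $r$.

Repeat the proof of (10) without conditioning on $Y$. The factor $\beta_t$ becomes $\det(I+N_0J_tN_0^*)^{1/2}$. Since $\mathcal B$ depends only on $\zeta_0$, we obtain $\Lambda(X)\ge\beta^{\rm lin}\Lambda(M)$. Equality holds when each $v_t$ is the tilted mean of $N_t\zeta$. That mean is $N_t\zeta^t$, the rule of Appendix A.

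Now let $n=m=1$, $A>0$ and $B\ne0$. The value $\langle\zeta,M\zeta\rangle$ is the least squared norm of the discounted output subject to the dynamic equations. It is the limit of the minima subject to only the first $T$ equations. The Gram matrix of those constraints is positive definite and tridiagonal, with negative off-diagonal entries. Its inverse is therefore entrywise nonnegative, and so are $M$ and $J_t$.

Since $r=1$, we may take $\omega\ge0$ entrywise. By Lemma 2, $J_t\omega^{(t)}$ is nonnegative and nonzero. All entries of $N_0$ have the same strict sign, because $A_K=AR/H>0$. Thus $N_0J_t\omega^{(t)}\ne0$, and (3) gives $\bar\beta<\beta^{\rm lin}$. ∎
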